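# Residual Units with Rank-One Coupling: Sigmoid Networks Can Have More Than $3^n$ Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibria of a recurrent neural network are the states that it can hold. One sigmoid neuron has at most three of them, and Beer conjectured in 1995 that $n$ neurons have at most $3^n$. We disprove this conjecture for the standard model
$$\dot x=-x+W\tanh(x)+b .$$
Our construction is similar in structure to the soft-residual regression of Song, Wang and Yin. Each coordinate carries a nonlinearity plus a linear term, and the coordinates interact through a single sum, so the Jacobian is diagonal plus rank one. The matrix $W=10I_n-\frac{26}{n}{\bf 1}_n{\bf 1}_n^\top$ already gives at least $(3-o(1))3^n$ equilibria. From it we build networks with $(3+\delta)^n$ *stable* equilibria, and symmetric networks without self-connections with $(3+\delta)^n$ equilibria, for a small explicit $\delta>0$.

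We also decide the question for all real analytic activations. Suppose that the maximum number of nondegenerate equilibria of one neuron is $d$. Then the bound $d^n$ holds for every $n$ if and only if the graph of the activation lies on an algebraic curve of degree at most $d$. Otherwise it fails by an exponential factor.

## 1 Introduction

Recurrent networks use equilibria to store memories and decisions. It is therefore a basic question how many equilibria a network of a given size can have.

**Definition 1.1** (Recurrent network, [Hop84, Bee95]). Let $\sigma:\mathbb R\to\mathbb R$ be real analytic, and apply it entrywise. A *network* with $n$ neurons is a pair $(W,b)\in\mathbb R^{n\times n}\times\mathbb R^n$, with dynamics
$$\dot x=-x+W\sigma(x)+b .$$
An *equilibrium* is a zero of the right-hand side. It is *nondegenerate* if the Jacobian there is invertible. It is a *sink* if all eigenvalues of the Jacobian have negative real part.

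We write $E_\sigma(n)$ and $S_\sigma(n)$ for the suprema, over $(W,b)$, of the numbers of nondegenerate equilibria and of sinks.

The logistic function equals $(1+\tanh(x/2))/2$, so logistic and $\tanh$ networks differ by an affine change of variables. We have $E_{\tanh}(1)=3$, and uncoupled neurons give $E_{\tanh}(n)\ge 3^n$.

**Conjecture 1.2** (Beer, [Bee95]). A sigmoid network with $n$ neurons has at most $3^n$ equilibria.

The bound is correct for the nondegenerate equilibria of both standard approximations of a sigmoid. The saturated linear function allows one in each of its $3^n$ linear regions. The cubic $x-x^3/3$ allows $3^n$ by Bézout's theorem. The same question makes sense for any activation.

**Definition 1.3** (Product bound). Suppose that $d:=E_\sigma(1)$ is finite. We say that $\sigma$ satisfies the *product bound* if $E_\sigma(n)=d^n$ for all $n$.

Our construction has a parallel in a regression problem.

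**Definition 1.4** (Soft-residual regression, [SWY23]). For $A\in\mathbb R^{n\times k}$ and $b\in\mathbb R^n$, minimize
$$\|\langle \exp(Ax)+Ax,{\bf 1}_n\rangle^{-1}(\exp(Ax)+Ax)-b\|_2^2 .$$

Here each entry of $Ax$ passes through a nonlinearity with a residual connection, and the entries meet only in one sum. Song, Wang and Yin use this to split the Hessian into a diagonal part and a low-rank part, with the aim of finding one solution quickly. We use a similar structure to create many solutions.

Freeze the shared sum at a value $t$. Each neuron then solves the residual equation $x-w\sigma(x)=t$, and picks one of its $d$ roots independently of the others. For almost all of the $d^n$ choices, the average output of the neurons is close to the average over the $d$ roots. We call the latter function of $t$ the *trace*.

If the trace is not affine, the equation for $t$ can have several solutions. The population then behaves as if it contained one extra neuron. For the cubic and the saturated linear function the trace is affine, so these approximations miss the effect. For $\tanh$ it is not affine.

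This leads to the following results, which are stated formally in Theorems 9.1 and 9.2.

- Conjecture 1.2 is false for every $n\ge 1.6\times10^5$.
- It fails by an exponential factor if only sinks are counted. It also fails by an exponential factor if $W$ must be symmetric with zero diagonal.
- The product bound holds exactly when the graph of $\sigma$ lies on an algebraic curve of degree at most $d$.
- For transcendental $\sigma$, no finite network attains the optimal growth rate.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes notation and tools. Section 4 decomposes the Jacobian of a coupled population. Section 5 turns sign changes of the trace into equilibria. Section 6 shows that the trace is nonlinear. Section 7 makes the equilibria stable, and Section 8 removes self-connections. Section 9 assembles the main theorems, and Section 10 lists what remains open.

## 2 Related Work

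**Equilibria of recurrent networks.** Hopfield [Hop84] studied Definition 1.1 with symmetric weights. With a zero diagonal and $y=\tanh(x)$, the equilibrium equation becomes the mean-field equation $y=\tanh(Wy+b)$ of an Ising model. Beer [Bee95] analyzed the phase portraits of small networks. Cheng, Lin and Shih [CLS06] gave conditions under which there are $3^n$ equilibria, of which $2^n$ are stable. We know of no earlier network with more than $3^n$ equilibria. In the other direction, Khovanskii's theorem [Kho91] gives
$$E_{\tanh}(n)\le 2^{n(n-1)/2}(2n+1)^n .$$
The sharpness of that theorem is discussed in [BHH+26].

**Product bounds for real equations.** Kushnirenko conjectured a product bound for sparse polynomial systems, and Haas [Haa02] gave a small explicit counterexample. See [BS07, Bih26] for upper and lower bounds in that setting. Lagarias and Trajković [LT99] studied the exponential-plus-linear systems of transistor circuits. For $\sigma=\exp$ the bound $2^n$ already fails at $n=2$; as we recall, [LT99] credits an example with five solutions to Poonen. These examples concern particular functions, while our mechanism covers every transcendental activation.

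**Diagonal plus low-rank structure.** This decomposition drives the Newton methods for softmax regression [DLS23] and soft-residual regression [SWY23]. We share the structure with these papers but use none of their estimates. Reducing low-rank connectivity to a few self-consistency equations is standard in mean-field theory; see [MO18].

**Traces.** The sum of the intersection points of an algebraic curve with a moving parallel line depends affinely on the line. The converse is also classical, and goes with the names of Abel and Reiss [GH78, Woo84]. It underlies the trace test of numerical algebraic geometry [SVW02]. Lemma 6.2 is a form of this known converse, and we include its short proof. Our contribution is to turn a failed trace test into additional real solutions.

**Stabilization.** Section 7 combines three familiar devices. They are continuation from an uncoupled limit [AA90], multiplication of oscillations by composition [Tel16], and separation of time scales.

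## 3 Preliminary

Section 3.1 defines the objects of our construction. Section 3.2 collects standard tools.

**Notations.** We write $[n]=\{1,\dots,n\}$. The all-ones vector is ${\bf 1}_n$, the identity matrix is $I_n$, and $\otimes$ is the Kronecker product. For a vector $x$ we put $D(x):=\operatorname{diag}(\sigma'(x))$. Thus an equilibrium $x$ is nondegenerate exactly when $\det(I_n-WD(x))\ne0$.

We call $\sigma$ *algebraic of degree at most $d$* if $P(x,\sigma(x))\equiv0$ for a nonzero real polynomial $P$ of total degree at most $d$. We call $\sigma$ *transcendental* if this holds for no $d$. By analyticity, such an identity holds on $\mathbb R$ once it holds on an interval.

### 3.1 Basic Definitions

**Definition 3.1** (Unit and trace). A *unit* with $k$ neurons and $K$ branches consists of

- a network $(W,b)$ with $k$ neurons and vectors $u,v\in\mathbb R^k$;
- a compact interval $\mathcal I$ of positive length;
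- analytic maps $x^1,\dots,x^K:\mathcal I\to\mathbb R^k$ such that, for each $t\in\mathcal I$, the points $x^j(t)$ are distinct nondegenerate equilibria of $(W,b+tu)$.

Its *outputs* and its *trace* are
$$q_j(t):=v^\top\sigma(x^j(t)),\qquad \overline q(t):=\frac1K\sum_{j=1}^Kq_j(t).$$

**Definition 3.2** (Population). Fix a unit, an integer $m\ge1$ and $\gamma,\beta\in\mathbb R$. Put $U:={\bf 1}_m\otimes u$ and $V:={\bf 1}_m\otimes v$. The *population* is the network with $mk$ neurons given by
$$W_m:=I_m\otimes W+\frac\gamma m UV^\top,\qquad b_m:={\bf 1}_m\otimes b+\beta U .$$
For a *pattern* $s\in[K]^m$ and $t\in\mathcal I$, we define
$$
\begin{aligned}
X^s(t)&:=(x^{s_1}(t),\dots,x^{s_m}(t)),\\
g_s(t)&:=\beta-t+\frac\gamma m\sum_{i=1}^mq_{s_i}(t),\\
g(t)&:=\beta-t+\gamma\,\overline q(t).
\end{aligned}
$$

### 3.2 Basic Facts

**Fact 3.3** (Nondegenerate zeros).

- Part 1. Finitely many nondegenerate zeros of a smooth map $\mathbb R^n\to\mathbb R^n$ persist, and stay distinct and nondegenerate, under perturbations that are locally small in $C^1$. The same holds for sinks. In an analytic family, these zeros depend analytically on the parameters.
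- Part 2. Suppose that $r$ equations of a square system have an invertible Jacobian with respect to $r$ of the unknowns. Then eliminating these unknowns preserves nondegeneracy in both directions.
- Part 3 (Sard). The critical values of a smooth function on an interval have measure zero.
- Part 4 (Bézout). A system of $n$ polynomials of degree at most $d$ in $n$ unknowns has at most $d^n$ nondegenerate zeros.

**Fact 3.4** (Determinants). If $M$ is invertible, then $\det(M+ac^\top)=(1+c^\top M^{-1}a)\det M$. For square matrices $A,B$, we have $\det(I-AB)=\det(I-BA)$.

**Fact 3.5** (Hoeffding, [Hoe63]). Let $Y$ be the average of $m$ independent random variables with values in $[-R,R]$, and let $\mu>0$. Each of the events $Y\ge\mathbb E[Y]+\mu$ and $Y\le \mathbb E[Y]-\mu$ has probability at most $\exp(-m\mu^2/(2R^2))$.

**Fact 3.6** (Products and padding). Block diagonal networks give $E_\sigma(n+n')\ge E_\sigma(n)E_\sigma(n')$. Adding an isolated neuron $\dot x=-x$ preserves the numbers of nondegenerate equilibria and of sinks. It also preserves symmetry and a zero diagonal.

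## 4 Jacobian

The Jacobian of a population is block diagonal plus rank one. In this section, we use this to reduce the population to one scalar equation for each pattern.

**Lemma 4.1.** In the setting of Definition 3.2, fix $t\in\mathcal I$. Write $D_j:=D(x^j(t))$ and $M_j:=I_k-WD_j$. Then the following hold.

- Part 1. $q_j'(t)=v^\top D_jM_j^{-1}u$.
- Part 2. If $g_s(t)=0$, then $X^s(t)$ is an equilibrium of $(W_m,b_m)$. Different such pairs $(s,t)$ give different equilibria.
- Part 3. $\det\big(I_{mk}-W_mD(X^s(t))\big)=-g_s'(t)\prod_{i=1}^m\det M_{s_i}$.

*Proof.* **Proof of Part 1.** Differentiating $x^j=W\sigma(x^j)+b+tu$ gives $M_j\,(x^j)'=u$. The claim follows from $q_j'=v^\top D_j\,(x^j)'$.

**Proof of Part 2.** Write $X=X^s(t)$. The equation $g_s(t)=0$ says that
$$t=\beta+\frac\gamma m V^\top\sigma(X).\tag{1}$$
Hence the $i$-th block of $W_m\sigma(X)+b_m$ is
$$W\sigma(x^{s_i}(t))+b+tu=x^{s_i}(t),$$
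so $X$ is an equilibrium. By Eq. (1), $X$ determines $t$. It then determines $s$, because the branches are distinct at $t$.

**Proof of Part 3.** Let $M$ be block diagonal with blocks $M_{s_1},\dots,M_{s_m}$. We have
$$
\begin{aligned}
\det(I_{mk}-W_mD(X))
&=\det\Big(M-\frac\gamma mUV^\top D(X)\Big)\\
&=\Big(1-\frac\gamma m\sum_{i=1}^mv^\top D_{s_i}M_{s_i}^{-1}u\Big)\det M\\
&=-g_s'(t)\det M,
\end{aligned}
$$
where the first step uses the definition of $W_m$, the second step uses Fact 3.4, and the last step uses Part 1. ∎

## 5 Counting Equilibria

In this section, we show that most patterns inherit the sign changes of $g$.

**Lemma 5.1** (Amplification). Suppose that $g$ takes alternating signs at points $t_0<\dots<t_r$ of $\mathcal I$. Suppose also that $|g(t_l)|\ge\mu>0$ and $|\gamma q_j(t_l)|\le R$ for all $j$ and $l$. Put
$$p:=\exp(-m\mu^2/(2R^2)).$$

- Part 1. The population has at least $r(1-2p)K^m$ equilibria.
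- Part 2. After an arbitrarily small change of $\beta$, it has at least $r(1-2p)K^m$ nondegenerate equilibria.

*Proof.* **Proof of Part 1.** Draw $s$ uniformly from $[K]^m$. The variables $\gamma q_{s_i}(t_l)$, for $i\in[m]$, are independent with mean $\gamma\overline q(t_l)$. By Fact 3.5,
$$\Pr[\,g_s(t_l)\,g(t_l)\le0\,]\le p .$$
So for each $l\in[r]$, we have $g_s(t_{l-1})g_s(t_l)<0$ with probability at least $1-2p$. At least $r(1-2p)K^m$ pairs $(s,l)$ therefore satisfy this inequality.

Each such pair gives a zero of $g_s$ in the open interval $(t_{l-1},t_l)$. By Part 2 of Lemma 4.1, these zeros give distinct equilibria.

**Proof of Part 2.** The finitely many strict inequalities above survive a small change of $\beta$. Such a change adds the same constant to every $g_s$. By Part 3 of Fact 3.3, we can choose it so that all zeros of all $g_s$ are simple. Part 3 of Lemma 4.1 then shows that the equilibria are nondegenerate. ∎

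**Lemma 5.2.** Suppose that a unit with $K$ branches has a trace that is not affine. Then some population of this unit has at least $1.5K^m$ nondegenerate equilibria.

*Proof.* Since $\overline q$ is analytic and not affine, there is an interval on which neither $\overline q\,'$ nor $\overline q\,''$ vanishes. Choose $t_0<t_1<t_2$ in it.

Since $\overline q(t_0)\ne\overline q(t_2)$, there are $\gamma\neq0$ and $\beta_0$ such that $\beta_0-t+\gamma\overline q(t)$ vanishes at $t_0$ and $t_2$. This function is strictly convex or strictly concave, so its value $e$ at $t_1$ is nonzero.

With $\beta=\beta_0-e/2$, the function $g$ takes the values $-e/2,\ e/2,\ -e/2$ at the three points. Apply Lemma 5.1 with $r=2$ and with $m$ so large that $p\le1/8$. ∎

## 6 Trace is Nonlinear

Section 6.1 treats $\tanh$ with explicit numbers. Section 6.2 proves the trace test, and Section 6.3 applies it to general activations.

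### 6.1 The Hyperbolic Tangent

**Lemma 6.1.** Let $\sigma=\tanh$, $k=1$, $W=10$, $b=0$, $u=v=1$ and $\mathcal I=[-7.64,7.64]$. Let $\gamma=-26$ and $\beta=0$.

- Part 1. These data form a unit with three branches, and $g$ is odd.
- Part 2. $g(4.45)<-0.099$.
- Part 3. $g(7.64)>0.099$.

*Proof.* Put
$$h(y):=10y-\tfrac12\ln\tfrac{1+y}{1-y},\qquad y\in(-1,1).$$
With $y=\tanh x$, the equation $x=10\tanh x+t$ becomes $h(y)=-t$. We use three numerical inequalities:
$$
\begin{aligned}
h(0.5)&=5-\tfrac12\ln3>4.45, &&\text{since }\ln 3<1.1,\\
h(0.929)&=9.29-\tfrac12\ln\tfrac{1929}{71}<7.64, &&\text{since }\tfrac{1929}{71}>27.16>e^{3.3},\\
h(0.964)&=9.64-\tfrac12\ln\tfrac{491}{9}>7.64, &&\text{since }\tfrac{491}9<54.56<e^{4}.
\end{aligned}
$$

**Proof of Part 1.** The function $h$ is odd, is strictly concave on $[0,1)$, and tends to $-\infty$ as $y\to1$. Its maximum on $[0,1)$ exceeds $7.64$. So $h(y)=-t$ has exactly three roots for each $t\in\mathcal I$, and all of them are simple. Taken in increasing order, they give three analytic branches. Their sum is odd in $t$, and hence so is $g$.

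For $t>0$, write the roots as $-r_2,\ -r_1,\ r_3$. Here $h(r_1)=h(r_2)=t$, $h(r_3)=-t$ and $0<r_1<r_2<r_3<1$. On $[0,1)$ we have $h\ge t$ exactly on $[r_1,r_2]$. Moreover,
$$g(t)=\tfrac{26}3\,(r_1+r_2-r_3)-t .\tag{2}$$

**Proof of Part 2.** At $t=4.45$, the first numerical inequality gives $r_1<0.5$. By Eq. (2) and $r_2<r_3$,
$$g(4.45)<\tfrac{26}{3}\cdot0.5-4.45<-0.099 .$$

**Proof of Part 3.** At $t=7.64$, the interval $[r_1,r_2]$ contains $0.964$ but not $0.929$. So $r_1>0.929$ and $r_2\ge0.964$. By Eq. (2) and $r_3<1$,
$$g(7.64)>\tfrac{26}3\cdot0.893-7.64>0.099 .\qquad∎$$

### 6.2 The Trace Test

**Lemma 6.2.** Let $(W,b)$ have $K\ge1$ given nondegenerate equilibria, and let $u,v\in\mathbb R^k$. For small $\tau$, continue these equilibria to equilibria $x^j(\tau)$ of $(W,b+\tau u)$, and put $q_j(\tau):=v^\top\sigma(x^j(\tau))$. Then at least one of the following holds.

- Case 1. For some $a\in\mathbb R$, the network $(W+auv^\top,b)$ with the vectors $u,v$ forms a unit with $K$ branches whose trace is not affine.
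- Case 2. For small $\tau$, the product $\prod_{j=1}^K(q-q_j(\tau))$ is a polynomial in $(\tau,q)$ of total degree $K$.

*Proof.* By the implicit function theorem, on a small square around $(a,t)=(0,0)$ there are analytic functions $Q_j(a,t)$ with
$$Q_j=q_j(t+aQ_j),\qquad Q_j(0,t)=q_j(t).\tag{3}$$
The point $x^j(t+aQ_j)$ is an equilibrium of $(W+auv^\top,b+tu)$, and its output is $Q_j$. After shrinking the square, these $K$ equilibria are distinct and nondegenerate. So each $a$ gives a unit whose trace is $\frac1K\sum_jQ_j(a,\cdot)$.

Put $\Sigma_l:=\sum_jQ_j^l$. Suppose that Case 1 fails. Then $\partial_t^2\Sigma_1=0$ on the square.

Differentiating Eq. (3) gives
$$\partial_tQ_j=\frac{q_j'}{1-aq_j'},\qquad \partial_aQ_j=\frac{Q_j\,q_j'}{1-aq_j'}=Q_j\,\partial_tQ_j ,$$
where $q_j'$ is evaluated at $t+aQ_j$. Therefore, for every $l\ge1$,
$$\partial_t\Sigma_{l+1}=\frac{l+1}{l}\,\partial_a\Sigma_l .$$
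It follows that $\partial_t^{l+1}\Sigma_l=0$ implies $\partial_t^{l+2}\Sigma_{l+1}=0$. By induction, $\Sigma_l(0,t)$ is a polynomial in $t$ of degree at most $l$.

By Newton's identities, the $l$-th elementary symmetric function of $q_1(t),\dots,q_K(t)$ is also a polynomial of degree at most $l$. This is Case 2. ∎

### 6.3 General Activations

**Lemma 6.3.**

- Part 1. Suppose that $d=E_\sigma(1)$ is finite and that $\sigma$ is not algebraic of degree at most $d$. Then there is a unit with one neuron, $u=v=1$ and $d$ branches whose trace is not affine.
- Part 2. Suppose that $\sigma$ is transcendental and that some network with $k$ neurons has $K\ge1$ nondegenerate equilibria. Then there is a unit with $k$ neurons and $K$ branches whose trace is not affine.

*Proof.* **Proof of Part 1.** Apply Lemma 6.2, with $u=v=1$, to a neuron $(w,b)$ that has $d$ nondegenerate equilibria. In Case 2 we obtain a polynomial $P$ of degree $d$ such that
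$$P\big(x-w\sigma(x)-b,\ \sigma(x)\big)=0$$
for all $x$ near $x^1(0)$. The map $(x,y)\mapsto(x-wy-b,y)$ is an affine bijection. So $\sigma$ is algebraic of degree at most $d$, which is a contradiction. Hence Case 1 holds.

**Proof of Part 2.** Apply Lemma 6.2 with the standard basis vectors $u=e_1$ and $v=e_i$, for each $i\in[k]$. The branch $x(\tau):=x^1(\tau)$ does not depend on $v$.

Suppose that Case 2 holds for every $i$. Then each $\sigma(x_i(\tau))$ is algebraic over $\mathbb R(\tau)$. So is each $x_i(\tau)$, because
$$x(\tau)=W\sigma(x(\tau))+b+\tau e_1 .$$
This equation also shows that some coordinate $x_i(\tau)$ is not constant.

The two germs $x_i(\tau)$ and $\sigma(x_i(\tau))$ lie in a field of transcendence degree one over $\mathbb R$. They therefore satisfy a nonzero polynomial relation. Since $x_i(\tau)$ sweeps out an interval, $\sigma$ is algebraic, which is a contradiction. Hence Case 1 holds for some $i$. ∎

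## 7 Equilibria Can Be Made Stable

So far we have no control of stability. Section 7.1 unrolls a population into a feedforward residual map of the plane. Section 7.2 closes this map into a loop with two slow neurons.

### 7.1 Unrolling Diagonal plus Rank One

**Definition 7.1** (Residual map). A *residual map* with $n$ neurons is a map $F:\mathbb R^2\to\mathbb R^2$ of the form
$$F(z)=C\sigma(x)+Bz+f,\qquad\text{where}\quad x=L\sigma(x)+Az+c .$$
Here $L\in\mathbb R^{n\times n}$ is strictly lower triangular, so $z$ determines $x$. The matrices $A,B,C$ and the vectors $c,f$ are arbitrary.

**Lemma 7.2.**

- Part 1. Suppose that the network $(wI_m+\theta{\bf 1}_m{\bf 1}_m^\top,\ b{\bf 1}_m)$ has $K$ nondegenerate equilibria. Then some residual map with $m$ neurons has at least $K$ nondegenerate zeros.
- Part 2. Suppose that residual maps $F_1,F_2$ have $n_1,n_2$ neurons and $K_1,K_2$ nondegenerate zeros. Then some residual map with $n_1+n_2$ neurons has at least $K_1K_2$ nondegenerate zeros.

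*Proof.* **Proof of Part 1.** Consider the following system in $(x,t)\in\mathbb R^{m+1}$:
$$
\begin{aligned}
x_i-w\sigma(x_i)-b-t&=\epsilon\,x_{i+1},\qquad i\in[m-1],\\
x_m-w\sigma(x_m)-b-t&=0,\\
t-\theta\langle\sigma(x),{\bf 1}_m\rangle&=0 .
\end{aligned}
$$
For $\epsilon=0$, eliminating $t$ gives the equilibrium equation. By Parts 1 and 2 of Fact 3.3, the system has at least $K$ nondegenerate solutions for some small $\epsilon\ne0$.

Put $z=(x_1,t)$. By induction on $i$, the first $m-1$ equations express $x_{i+1}$ as an affine function of $z$ and $\sigma(x_1),\dots,\sigma(x_i)$. The last two left-hand sides then form a residual map $F(z)$.

The Jacobian of the first $m-1$ equations with respect to $x_2,\dots,x_m$ is triangular, with $-\epsilon$ on its diagonal. By Part 2 of Fact 3.3, $F$ has at least $K$ nondegenerate zeros.

**Proof of Part 2.** For $\lambda>0$, the composition $z\mapsto F_2(\lambda F_1(z))$ is a residual map with $n_1+n_2$ neurons. Let $\zeta$ be one of the $K_2$ zeros of $F_2$. For large $\lambda$, the equation $F_1(z)=\zeta/\lambda$ has at least $K_1$ nondegenerate solutions, by Part 1 of Fact 3.3.

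Different $\zeta$ give different solutions. By the chain rule, all of them are nondegenerate zeros of the composition. ∎

### 7.2 Closing the Loop

**Lemma 7.3.** Let $\sigma$ be nonconstant. If a residual map $F$ with $n$ neurons has $K$ nondegenerate zeros, then $S_\sigma(n+2)\ge K/4$.

*Proof.* **Step 1: fixing the signs.** At least half of the $K$ zeros share the sign of $\det F'(z)$. Choose $O\in\mathbb R^{2\times2}$ whose determinant has this sign, and such that $\operatorname{tr}(OF'(z))\ne0$ at all these zeros. The second condition excludes only finitely many hyperplanes.

Replacing $O$ by $-O$ keeps the determinant and reverses the traces. So we may assume that $OF'(z)$ has positive determinant and negative trace at $K/4$ or more zeros. We replace $F$ by $OF$ and keep only these zeros. At each of them, both eigenvalues of $F'(z)$ have negative real part.

**Step 2: slow feedback.** For $\eta>0$, consider
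$$\dot x=-x+L\sigma(x)+Az+c,\qquad \dot z=\eta\,(C\sigma(x)+Bz+f).\tag{4}$$
Each zero of $F$ gives an equilibrium $(x,z)$ of Eq. (4). Put $D=D(x)$ and $M=I_n-LD$. The Jacobian of Eq. (4) and the derivative of $F$ are
$$J_\eta=\begin{pmatrix}-M&A\\ \eta CD&\eta B\end{pmatrix},\qquad F'(z)=B+CDM^{-1}A .$$
The matrix $M$ is triangular with unit diagonal. So $n$ eigenvalues of $J_\eta$ tend to $-1$ as $\eta\to0$.

To locate the other two, let $\nu\in\mathbb C$. We have
$$
\begin{aligned}
\eta^{-2}\det(\eta\nu I_{n+2}-J_\eta)
&=\det(\eta\nu I_n+M)\,\det\big(\nu I_2-B-CD(\eta\nu I_n+M)^{-1}A\big)\\
&\longrightarrow\det(\nu I_2-F'(z)),
\end{aligned}
$$
where the first step takes a Schur complement, and the second step uses $\det M=1$. The convergence is locally uniform in $\nu$.

By Hurwitz's theorem, the other two eigenvalues are $\eta(\nu_i+o(1))$, where $\nu_1,\nu_2$ are the eigenvalues of $F'(z)$. We fix $\eta$ so small that all the equilibria we kept are sinks of Eq. (4).

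**Step 3: replacing $z$ by two neurons.** Choose $\xi_0$ with $\sigma'(\xi_0)\ne0$, and define entrywise
$$\phi_\epsilon(z):=\frac{\sigma(\xi_0+\epsilon z)-\sigma(\xi_0)}{\epsilon\,\sigma'(\xi_0)} .$$
As $\epsilon\to0$, the map $\phi_\epsilon$ tends to the identity locally in $C^1$. Hence the system
$$
\begin{aligned}
\dot x&=-x+L\sigma(x)+A\phi_\epsilon(z)+c,\\
\dot z&=-z+\phi_\epsilon(z)+\eta\,(C\sigma(x)+B\phi_\epsilon(z)+f)
\end{aligned}
$$
tends to Eq. (4). By Part 1 of Fact 3.3, it has at least $K/4$ sinks for some small $\epsilon>0$.

Put $\xi=\xi_0{\bf 1}_2+\epsilon z$. Then $\phi_\epsilon(z)$ is affine in $\sigma(\xi)$. So $\dot x+x$ and $\dot\xi+\xi$ are both affine in $(\sigma(x),\sigma(\xi))$. In the variables $(x,\xi)$, the system is therefore a network with $n+2$ neurons. ∎

Combining the two lemmas with padding gives the form that we need.

**Lemma 7.4.** Let $\sigma$ be nonconstant. If a network $(wI_m+\theta{\bf 1}_m{\bf 1}_m^\top,\ b{\bf 1}_m)$ has $K$ nondegenerate equilibria, then for all $n\ge m+2$,
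$$S_\sigma(n)\ge\tfrac14K^{\lfloor (n-2)/m\rfloor}.$$

## 8 Removing the Diagonal

In this section, a second rank-one term cancels all self-connections at a polynomial cost.

**Lemma 8.1.** Let $W\in\mathbb R^{k\times k}$ be symmetric with nonnegative diagonal. Suppose that $(W,b)$ has nondegenerate equilibria $x^1,\dots,x^K$, and let $0<\rho<K^{1/k}$. Then for all large $n$, some network with $n$ neurons, symmetric weights and zero diagonal has at least $\rho^n$ nondegenerate equilibria.

*Proof.* Take $m=\ell K$ uncoupled copies of $(W,b)$. Call an equilibrium $X$ of this product *balanced* if each $x^j$ occurs in exactly $\ell$ blocks. The number of balanced equilibria is
$$\frac{m!}{(\ell!)^K}\ge\frac{K^m}{(m+1)^K},\tag{5}$$
because it is the largest of at most $(m+1)^K$ multinomial coefficients with sum $K^m$.

Define $u\in\mathbb R^k$ by $u_i=\sqrt{W_{i,i}}$, and put $U={\bf 1}_m\otimes u$. The number $c:=U^\top\sigma(X)$ is the same for all balanced $X$. Hence every balanced $X$ is an equilibrium of the network
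$$W':=I_m\otimes W-UU^\top,\qquad b':={\bf 1}_m\otimes b+cU .$$
The matrix $W'$ is symmetric and has zero diagonal.

Put $D_j=D(x^j)$, $M_j=I_k-WD_j$ and $\kappa=\sum_{j=1}^Ku^\top D_jM_j^{-1}u$. By Fact 3.4,
$$\det(I_{mk}-W'D(X))=(1+\ell\kappa)\prod_{j=1}^K(\det M_j)^\ell .$$
Since $\kappa$ does not depend on $\ell$, this is nonzero for all large $\ell$.

Given $n$, take $\ell=\lfloor n/(kK)\rfloor$ and pad by Fact 3.6. By Eq. (5), we obtain at least $K^{n/k-K}(n+1)^{-K}$ nondegenerate equilibria. This exceeds $\rho^n$ for large $n$. ∎

## 9 Main Result

We now assemble the lemmas, first for the sigmoid and then for general activations.

**Theorem 9.1** (Beer's conjecture is false). Let $\sigma=\tanh$ and $\delta=8\times10^{-6}$.

- Part 1. The network with $W=10I_n-\frac{26}n{\bf 1}_n{\bf 1}_n^\top$ and $b=0$ has at least
$$\big(3-6\exp(-7.2\times10^{-6}\,n)\big)\cdot3^n$$
equilibria. This exceeds $3^n$ for all $n\ge1.6\times10^5$. After an arbitrarily small change of $b$ along ${\bf 1}_n$, at least this many equilibria are nondegenerate.
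- Part 2. For all large $n$, some network with $n$ neurons has at least $(3+\delta)^n$ sinks.
- Part 3. For all large $n$, some network with $n$ neurons, symmetric weights and zero diagonal has at least $(3+\delta)^n$ nondegenerate equilibria.

*Proof.* **Proof of Part 1.** This network is the population of the unit in Lemma 6.1, with $m=n$. By that lemma, $g$ has the signs $-,+,-,+$ at the points $-7.64,\ -4.45,\ 4.45,\ 7.64$.

We apply Lemma 5.1 with $K=r=3$, $\mu=0.099$ and $R=26$. The bound follows from $\mu^2/(2R^2)>7.2\times10^{-6}$. For $n\ge1.6\times10^5$ we have $7.2\times10^{-6}\,n\ge1.152>\ln3$, so the factor in front of $3^n$ exceeds $1$.

**Proof of Parts 2 and 3.** Take $m=250000$ neurons in Part 1. Since $e^{-1.8}<1/6$, we obtain a network with $K=2\cdot3^m$ nondegenerate equilibria. We have
$$K^{1/m}=3\cdot2^{1/m}\ge3+\frac{3\ln2}{m}>3+\delta .$$
This network has the form required by Lemma 7.4, which gives Part 2. Its weight matrix is symmetric with positive diagonal, so Lemma 8.1 gives Part 3. ∎

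**Theorem 9.2** (All analytic activations). Let $\sigma:\mathbb R\to\mathbb R$ be real analytic, and suppose that $d=E_\sigma(1)$ is finite.

- Part 1. If $\sigma$ is algebraic of degree at most $d$, then $E_\sigma(n)=d^n$ for all $n$.
- Part 2. Otherwise, there is $\delta>0$ such that $E_\sigma(n)\ge S_\sigma(n)\ge(d+\delta)^n$ for all large $n$.
- Part 3. Suppose that $\sigma$ is transcendental and that some network with $k$ neurons has $K\ge1$ nondegenerate equilibria. Then there is $\delta>0$ such that $E_\sigma(n)\ge(K^{1/k}+\delta)^n$ for all large $n$.

*Proof.* **Proof of Part 1.** Fact 3.6 gives $E_\sigma(n)\ge d^n$.

For the upper bound, let $P(x,y)$ be a nonzero polynomial of least degree that vanishes on the graph of $\sigma$. Its partial derivative $P_y$ is a nonzero polynomial, since otherwise $P$ would be a polynomial in $x$ that vanishes on $\mathbb R$. By minimality, $P_y(x,\sigma(x))$ is not identically zero. So its zero set $Z$ is discrete.

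Take finitely many nondegenerate equilibria of $(W,b)$. Each of them is a locally diffeomorphic function of $b$. After a small change of $b$, none of their coordinates lies in $Z$.

For each of them, $y=\sigma(x)$ solves the polynomial system
$$P\big((Wy+b)_i,\ y_i\big)=0,\qquad i\in[n].$$
Different equilibria give different solutions, because $x=Wy+b$. On the graph we have $P_x=-\sigma'P_y$. So the Jacobian of this system is
$$\operatorname{diag}\big(P_y(x_i,y_i)\big)\,\big(I_n-D(x)W\big),$$
which is invertible by Fact 3.4. Part 4 of Fact 3.3 bounds the number of these solutions by $d^n$.

**Proof of Part 2.** Part 1 of Lemma 6.3 and Lemma 5.2 give a population of $m$ single neurons with at least $1.5\,d^m$ nondegenerate equilibria. It has the form required by Lemma 7.4. The function $\sigma$ is nonconstant, since constants fall under Part 1. Lemma 7.4 proves the claim for every $0<\delta<d\,(1.5^{1/m}-1)$.

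**Proof of Part 3.** Part 2 of Lemma 6.3 and Lemma 5.2 give $E_\sigma(mk)\ge1.5K^m$ for some $m$. Fact 3.6 then proves the claim for every $0<\delta<K^{1/k}(1.5^{1/(mk)}-1)$. ∎

By Rolle's theorem, $d$ is finite whenever $\sigma''$ has finitely many zeros. So Parts 2 and 3 apply to the logistic function, $\tanh$, $\arctan$, $\operatorname{erf}$, $\exp$, softplus, GELU and SiLU. Part 1 applies, for example, to $x-x^3/3$ and $\sqrt{1+x^2}$.

## 10 Conclusion

We have shown that sigmoid networks can have exponentially more than $3^n$ equilibria, even when only stable ones are counted. We have also determined exactly which analytic activations obey the product bound. The construction needs only residual units that share one sum. Each unit keeps all of its own states, and together the units supply one more nonlinearity through their trace.

Two quantitative questions remain open. First, our constants are not optimized, and we do not know the smallest $n$ with $E_{\tanh}(n)>3^n$. Second, we do not determine the growth rate $\lim_n E_{\tanh}(n)^{1/n}$. Our results show that it exceeds $3$ and that no finite network attains it, but they do not decide whether it is finite.
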